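# CERTIFYING WITHOUT FINDING: DIMENSION-FREE ESTIMATES OF THE BEST BOUNDED-ORDER ERROR UNDER PRODUCT MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A list of harmful ablation groups is usually certified under two assumptions: the response is monotone, and no group has more than $r$ units. We show that the adequacy of order $r$ can be measured with neither assumption and without finding any group. For an arbitrary response on $n$ units and any known product distribution of masks, the error of the best monotone explanation of order $r$ can be estimated within $\varepsilon$, with probability $0.99$, from $(2/\varepsilon)^{2^{O(r)}}$ nonadaptive interventions. This budget does not depend on $n$, the mask density, or the number of groups. In contrast, for fixed $r$, density $1/n$, and small constant accuracy, finding an explanation takes $\Omega(n^r)$ interventions, and estimating the best error from independent masks takes $\Omega(n^{r/2})$. The estimator merges units into random pools and fits an explanation to the pools. Our main structural theorem converts any such fit into a random explanation on the original units with no increase in order. The estimate extends to masks of a fixed size and to explanations with a bounded number of recovery layers. The guarantees concern query counts and average error, and the proved constants are far too large for practical use.

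## 1 INTRODUCTION

A network with backup pathways can survive every single ablation and still fail when a few components are removed together (McGrath et al., 2023; Rushing & Nanda, 2024). One way to explain such a network is to list its harmful groups up to some order, or *rank*, $r$. Anonymous (2026) studies what the record of a search for these groups can prove. The completeness claims there hold inside a declared class of monotone responses, and the rank of the actual model is left undetermined. The GPT-2 record in that paper contradicts monotonicity, so for that model no rank is reported at all. This leaves a basic question: *can interventions show what rank of explanation a model needs, with no assumption on the model?*

An exact answer is out of reach, since an arbitrary response can differ from an explanation on a single unqueried mask. The behavioral answer is the number

$$\mathrm{opt}_r(B)=\min_{g\text{ monotone of rank}\le r}\ \Pr_{A\sim\nu}[B(A)\ne g(A)], \tag{1}$$

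where $B$ is the response and $\nu$ is the mask distribution. A holdout measures the error of one frozen explanation. When that error is large, it does not say whether the search missed groups or the whole class is inadequate. The value $\mathrm{opt}_r$ separates these cases.

The obvious way to estimate $\mathrm{opt}_r$ is to find a nearly optimal explanation. When a typical mask removes only a few units, this can require on the order of $n^r$ queries. We prove that the value itself costs a number of queries that depends only on $r$ and the accuracy, uniformly over product distributions. For fixed $r$, the dependence on accuracy is polynomial.

In the language of property testing, this is a fully tolerant tester for monotone disjunctive normal forms (DNFs) of width $r$. Under uniform masks such a formula is close to a function of few coordinates, and junta methods apply (De et al., 2019). Under sparse masks, all $n$ coordinates and a constant fraction of all $r$-sets can matter. To our knowledge, no earlier distance estimator has a budget independent of the density.

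Table 1: What is inherited and what is added. Appendix E gives details.

| Object | Established foundation | Addition and its limits |
|---|---|---|
| Rank claims | Conditional rank coverage (Anonymous, 2026) | Best rank-$r$ error of an arbitrary response; additive and statistical. |
| Testing monotone DNFs | Budgets that grow with the number of terms or relevant coordinates (Parnas et al., 2002; Bshouty, 2019; De et al., 2019) | One budget for all product distributions; doubly exponential in $r$. |
| Structure at small density | Narrow approximations of monotone functions of bounded influence (Liu & Meng, 2026; Filmus & Minzer, 2026) | Conversion of explanations on pools into explanations on units at the same rank. |
| Sampling an optimum | Testing versus estimation for dense graphs (Fischer & Newman, 2007; Carenini & Seth, 2026) | A lemma of this kind is proved as a tool; no novelty is claimed for it. |

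## 2 What a pooled record establishes

A mask is a set $A\subseteq[n]$ of ablated units. The known distribution $\nu$ includes each unit $i$ independently with probability $p_i$. Throughout, product distributions have all probabilities strictly between zero and one. For $t>0$, let $\nu^t$ have probabilities $1-(1-p_i)^t$. A union of independent draws from $\nu^s$ and $\nu^t$ has law $\nu^{s+t}$.

A function $g:2^V\to\{0,1\}$ is *monotone of rank at most $r$* if, for some family of *terms* of size at most $r$, it equals one exactly on the sets that contain a term. Both constant functions are allowed. Let $\mathcal G_{r,d}(V)$ be the set of $d$-tuples of such functions. For a loss $\ell:2^{[n]}\times\{0,1\}^d\to[0,1]$, put

$$\mathrm{opt}=\min_{g\in\mathcal G_{r,d}([n])}\mathbb E_{A\sim\nu}\,\ell(A,g(A)). \tag{2}$$

A query at $A$ returns the vector $\ell(A,\cdot)$, or a fresh unbiased estimate of it with entries in $[0,1]$. Three cases are of direct interest.

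- With $d=1$ and $\ell(A,y)=\mathbf 1\{B(A)\ne y\}$, we recover (1).
- With $d=2$ and $\ell(A,y)=\mathbf 1\{B(A)\ne y_1(1-y_2)\}$, an explanation lists harmful groups and rescuing groups. It can express one recovery along each chain of masks. Larger $d$ allows more.
- If the loss is an average over prompts, each query can use one fresh prompt.

**The estimator.** Fix integers $M\ge K\ge1$ and $N\ge1$.

1. Draw independent *pools* $X_1,\dots,X_M\sim\nu^{1/K}$. For $Q\subseteq[M]$, write $X_Q=\bigcup_{j\in Q}X_j$.
2. Draw independent uniform $K$-subsets $Q_1,\dots,Q_N$ of $[M]$, and query the masks $X_{Q_a}$.
3. Return $\hat e$, the minimum over $G\in\mathcal G_{r,d}([M])$ of the average observed loss of the predictions $G(Q_a)$.

The procedure treats the pools as the units of a smaller model. It is nonadaptive, and each queried mask has law $\nu$.

**Proposition 1 (A lower confidence bound at every budget).** *For all $K,M,N$ as above and $\gamma\in(0,1)$, with probability at least $1-2\gamma$,*

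$$\mathrm{opt}\ \ge\ \hat e-\sqrt{\frac{\ln(1/\gamma)}{2N}}-\sqrt{\frac{\ln(1/\gamma)}{2\lfloor M/K\rfloor}}.$$

*Proof.* Let $g$ attain (2), and set $G(Q)=g(X_Q)$. A term inside $X_Q$ is covered by at most $r$ of its pools, so $G\in\mathcal G_{r,d}([M])$. The average loss of $G$ over all $K$-sets is a U-statistic of order $K$ with mean $\mathrm{opt}$ and kernel in $[0,1]$. It exceeds its mean by $t$ with probability at most $\exp(-2\lfloor M/K\rfloor t^2)$ (Hoeffding, 1963). Given the pools, apply the ordinary Hoeffding inequality to the $N$ observed losses of $G$. Their average is at least $\hat e$. □

This bound can be uninformative. If $K\le r$, a pooled explanation can fit any Boolean response perfectly. The main result is that the bound becomes sharp at sizes that depend on neither the model nor the mask distribution.

**Theorem 2 (Dimension-free estimation).** *For all $r,d\ge1$ and $\varepsilon\in(0,1/2)$, there are integers*

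$$K,M,N\le(2^d/\varepsilon)^{2^{O(r)}},$$

*depending only on $r,d,\varepsilon$, with the following property. For every $n$, every product distribution $\nu$, and every loss $\ell$,*

$$\Pr\big[\,|\hat e-\mathrm{opt}|\le\varepsilon\,\big]\ge0.99.$$

The median of $O(\log(1/\gamma))$ independent runs has failure probability at most $\gamma$. A hard ceiling on mask size can also be respected (Appendix C.2).

**Corollary 3 (Masks of a fixed size).** *Let $1\le b\le n$, and replace $\nu$ in (2) by the uniform distribution on masks of size $b$. The optimum can be estimated within $\varepsilon$, with probability $0.99$, from $(2^d/\varepsilon)^{2^{O(r)}}$ nonadaptive queries, all of size $b$.*

### 2.1 REPORT THE ERROR ATTAINABLE AT EACH RANK

**Which rank is needed?** Fix a target error $\eta$ and a largest rank $r$. Estimate $\mathrm{opt}_1,\dots,\mathrm{opt}_r$, and report the least $j$ whose estimate is at most $\eta+\varepsilon$. When the estimates are accurate, some rank-$j$ explanation has error at most $\eta+2\varepsilon$, and each rank $1,\dots,j-1$ has optimum above $\eta$. If there is no such $j$, then $\mathrm{opt}_r>\eta$. Observed recoveries do not invalidate this report.

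**Is the search finished?** Let $g_0$ be a frozen explanation of any form, and use the loss $\mathbf 1\{B(A)\ne g_0(A)\vee y\}$. Its optimum is the least error obtainable by adding groups of size at most $r$ to $g_0$, in any number. Comparison with a holdout estimate for $g_0$ measures the total benefit of all such missing groups.

## 3 Why pooling preserves rank

Suppose that the true mechanism consists of pairs. A pool that happens to contain a whole pair is harmful by itself, so it acts as a term of rank one. More generally, a fitted term can depend on arbitrary properties of its pools, and on all the other pools. The next theorem shows that this freedom is worth almost nothing. It does not mention the response or the loss.

**Theorem 4 (Unpooling).** *For all $r,d\ge1$ and $\varepsilon\in(0,1/2)$, there are $K,M\le(2^d/\varepsilon)^{2^{O(r)}}$, with $M\ge64K^2/\varepsilon^2$, such that the following holds for every $n$ and every product distribution $\nu$. Let $G\in\mathcal G_{r,d}([M])$ be chosen as any function of the pools, and let $Q$ be an independent uniform $K$-subset of $[M]$. Then there is a random $g\in\mathcal G_{r,d}([n])$, independent of $A\sim\nu$, with*

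$$d_{\rm TV}\big((X_Q,G(Q)),\ (A,g(A))\big)\le\varepsilon.$$

*Proof of Theorem 2.* Take $K,M$ from Theorem 4 with accuracy $\varepsilon/3$. Define a function of the pools by $e^*=\min_G\mathbb E_Q\,\ell(X_Q,G(Q))$. The construction in Proposition 1 gives $\mathbb Ee^*\le\mathrm{opt}$. Theorem 4, applied to a minimizer, gives $\mathbb Ee^*\ge\mathrm{opt}-\varepsilon/3$.

Changing one pool changes $e^*$ by at most $K/M$. The bounded-differences inequality (McDiarmid, 1989) therefore gives

$$\Pr[|e^*-\mathbb Ee^*|>\varepsilon/3]\le2\exp\big(-2M\varepsilon^2/(9K^2)\big)<0.005.$$

There are at most $2^{d(M+1)^r}$ pooled explanations. Take $N=\lceil5(d(M+1)^r+6)/\varepsilon^2\rceil$. Hoeffding's inequality and a union bound give $\Pr[|\hat e-e^*|>\varepsilon/3]\le2e^{-6}<0.005$. □

The proof of Theorem 4 has two parts. First, an entropy argument replaces $G$ by a random explanation defined on all possible pools and independent of the pools being tested (Appendix A). Second, we divide the $K$ tested pools into colors and replace pools by units one color at a time (Appendix B).

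The second part contains the main idea. Hold the other colors fixed. Each pool of the current color then either triggers a term or does not. Among many pools, their union reveals little about which units shared a pool. Interactions inside a pool therefore look like independent noise, and only the effects of single units survive. We attach a term to a unit when that unit is responsible for it, and otherwise turn it into a random background term.

The difficulty is that responsibility depends on the entire state of the other colors. To preserve rank, it must be decided from the at most $r-1$ other elements of the term. A hierarchy of thresholds makes this local decision agree with the global one.

## 4 Which tasks still depend on the dimension?

Theorem 2 returns a number, and it uses masks that are correlated through shared pools. Both features are necessary (Appendix D).

**Proposition 5 (Finding and independent sampling are expensive).** *For each $r\ge1$ there is $c>0$ such that the following hold for all large $n$ when every $p_i=1/n$.*

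*(a) An algorithm that, for every monotone response of rank at most $r$, outputs a predictor with error at most $c$ with probability $2/3$ needs at least $cn^r$ queries, even if it is adaptive.*

*(b) An algorithm that sees only labeled independent masks from $\nu$ and, for every response $B$, estimates $\mathrm{opt}_r(B)$ within $c$ with probability $2/3$ needs at least $cn^{r/2}$ masks.*

**The mask distribution matters.** For an unknown arbitrary distribution, even testing rank one needs $\widetilde\Omega(n^{1/3})$ queries. This follows by duality from the lower bound for monotone conjunctions (Chen & Xie, 2016).

**The dependence on rank cannot be polynomial for nonadaptive estimators.** With $r=n$ and uniform masks, (1) is the distance to monotonicity. Estimating it nonadaptively to a small constant accuracy needs $2^{\Omega(n^{1/4})}$ queries (Chen et al., 2024). We do not know whether a singly exponential bound in $r$ is attainable.

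**Scope.** A small value of $\mathrm{opt}_r$ does not exclude large groups that rarely affect a mask. Step 3 uses exhaustive search, whose cost is independent of $n$ but enormous. We report no experiments. At practical sizes, the guarantee that applies is Proposition 1.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A FROM SAMPLED POOLS TO ALL POOLS

A *tagged pool* $\omega$ is a pool $X$ together with an independent uniform tag in $[T]$. It takes values in $\Omega=2^{[n]}\times[T]$. Tags appear only in the analysis.

**Lemma 6.** *Let the pools be i.i.d. with any law. Let $K\ge r$ and $\gamma\in(0,1)$, and put $\Pi=\lceil d(2K)^{2r}/\gamma^2\rceil$, $M=2K\Pi^{2^r}$, and $T=\lceil K^2/\gamma\rceil$. For every rule that chooses $G\in\mathcal G_{r,d}([M])$ from the pools, there is a random $F\in\mathcal G_{r,d}(\Omega)$, independent of i.i.d. tagged pools $\omega_1,\dots,\omega_K$, such that*

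$$d_{\rm TV}\big((X_Q,G(Q)),\ (X_1\cup\dots\cup X_K,\ F(\{\omega_1,\dots,\omega_K\}))\big)\le2\gamma.$$

*Proof.* Relabel the pools and $G$ by a uniform permutation of $[M]$. We may then take $Q$ to be fixed. The pools remain i.i.d., and they are jointly exchangeable with the array $W_J=G(J)$, $|J|=r$. Since $K\ge r$, the value $G(Q)$ is the coordinatewise OR of the $W_J$ with $J\subseteq Q$.

**Records.** Put $\Pi_a=\Pi^{2^{a-1}}$ for $1\le a\le r+1$. For $a\le r$, choose $t_a$ independently and uniformly from $\{0,\dots,\Pi_a-1\}$. All entropies below are computed for fixed $t$. Take disjoint sets $R_a\subseteq[M]\setminus Q$ of sizes $Kt_a$, with union $R$.

Call a $j$-set $P$ *admissible* if it can be listed as $z_1,\dots,z_j$ with $z_a\in R_1\cup\dots\cup R_a$ for every $a$. For $J\subseteq Q$ of size $r-j$, where $0\le j\le r$, define the record

$$Z_J=(W_{J\cup P}: P\text{ admissible},\ |P|=j).$$

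Thus $Z_J=W_J$ when $|J|=r$. We have $|R_1\cup\dots\cup R_a|\le2K\Pi_a$ and $\Pi_1\cdots\Pi_j=\Pi_{j+1}/\Pi$. Counting bits gives

$$H(Z_J)\le\zeta\,\Pi_{j+1},\qquad\zeta=d(2K)^r/\Pi. \tag{3}$$

Let $\mathsf P_J$ consist of the pools indexed by $R\cup J$ and the records $Z_{J'}$ with $J'\subsetneq J$. Let $\mathsf O_J$ consist of the pools indexed by $R\cup Q$ and all records $Z_{J'}$ with $J'\ne J$ and $|J'|\le|J|$. We claim that

$$\mathbb E_t\,\mathrm I(Z_J;\mathsf O_J\mid\mathsf P_J)\le\zeta. \tag{4}$$

First let $J\ne\varnothing$. By exchangeability, $H(Z_J\mid\mathsf P_J)$ is a function $H_j(t)$ of $j$ and $t$ alone. Enlarge $R_{j+1}$ by $K$ indices, namely $Q\setminus J$ and $|J|$ unused indices. This leaves $Z_J$ unchanged, because admissible $j$-sets do not meet $R_{j+1}$.

The new $\mathsf P_J$ determines the old $\mathsf O_J$. Indeed, take an entry $W_{J'\cup P}$ with $J'\not\subseteq J$ and $|J'|\le|J|$. Then $|P|\ge j$, so appending $J'\setminus J$ to the listing of $P$ gives a set that is now admissible. The entry therefore belongs to the new record of $J'\cap J$, a proper subset of $J$. Hence the information in (4) is at most $H_j(t)-H_j(t+\mathbf e_{j+1})$. Averaging over $t_{j+1}$ telescopes, and (3) gives (4).

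Now let $J=\varnothing$. There are at least $\Pi_{r+1}$ disjoint $K$-sets outside $R$. Their pools are independent of one another and of $\mathsf P_\varnothing$. Their conditional mutual informations with $Z_\varnothing$ therefore sum to at most $H(Z_\varnothing)$. By exchangeability each equals the information in (4), so (3) again gives (4).

**Local generation.** There are at most $(2K)^r$ sets $J$. Fix $t$ for which the informations in (4) sum to at most $(2K)^r\zeta\le\gamma^2$.

Consider the following experiment. Draw $(\mathsf P_\varnothing,Z_\varnothing)$ from its true law, and draw independent pools for $Q$. Then, in order of increasing $|J|$, draw each remaining $Z_J$ from its true conditional law given $\mathsf P_J$, with fresh randomness. By the chain rule, the relative entropy of the true law with respect to this experiment is at most $\gamma^2$. By Pinsker's inequality, their total variation distance is at most $\gamma$.

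When each $J$ is listed in increasing order, exchangeability makes the sampling rule depend only on $|J|$. We fix a default value on conditioning events of probability zero.

To construct $F$, draw $(\mathsf P_\varnothing,Z_\varnothing)$ once. Use the same rules, smaller sets first, to draw a record for every nonempty set of at most $r$ elements of $\Omega$ with distinct tags, listed by tag. An $r$-set is a term of $F_l$ if bit $l$ of its record is one. The tags of $\omega_1,\dots,\omega_K$ are distinct with probability at least $1-\gamma$. Given that event, sorting by tag reproduces the experiment above. □

## B REPLACING ONE COLOR OF POOLS BY UNITS

### B.1 TWO PRELIMINARY LEMMAS

**Lemma 7 (Few terms are present).** *Let $S$ have a product distribution, let $\mathcal H$ be a family of sets of size at most $r$, and let $\eta>0$. There is $\mathcal H'\subseteq\mathcal H$ with $\sum_{e\in\mathcal H'}\Pr[e\subseteq S]\le4^r/\eta$ such that the functions defined by $\mathcal H$ and $\mathcal H'$ differ at $S$ with probability at most $\eta$.*

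*Proof.* Order $\mathcal H$. Put $p_e=\Pr[e\subseteq S]$, and let $\pi_e$ be the probability that $e\cup S$ contains no term earlier than $e$. Then $e$ is the first term in $S$ with probability $p_e\pi_e$.

Write $S=S_1\cup S_2$ with $S_1,S_2$ i.i.d. product sets. Each element lies in $S_1$ with at least half its probability of lying in $S$. If $e\cup S$ contains no earlier term, neither do $e\cup S_1$ and $e\cup S_2$. Hence $e$ is the first term in $S_1$ with probability at least $2^{-r}p_e\sqrt{\pi_e}$. These events are disjoint, so $\sum_ep_e\sqrt{\pi_e}\le2^r$.

Keep the terms with $\sqrt{\pi_e}\ge\eta2^{-r}$. Their values $p_e$ sum to at most $4^r/\eta$. The values $p_e\pi_e$ of the other terms sum to at most $\eta$. □

For the rest of this appendix, $\omega_1,\omega_2,\dots$ are i.i.d. tagged pools. Let $\mathcal P_0$ be the set of the first $k$. Let $\mathcal P$ be the set of the first $k^*$, where $k^*\sim\mathrm{Poisson}(k)$ is independent. Then $\mathcal P$ has a product distribution: it contains $z\in\Omega$ with probability $1-e^{-k\Pr[\omega=z]}$. Let $V$ be a finite set, and let $F\in\mathcal G_{r,d}(\Omega\sqcup V)$ have **at most one element of $\Omega$ in each term**.

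**Lemma 8.** *For every fixed $S\subseteq V$, $\Pr[F(\mathcal P,S)\ne F(\mathcal P_0,S)]\le d/\sqrt k$.*

*Proof.* Each coordinate is constant or is an OR of i.i.d. bits, one for each pool. Its two values differ only if the first one occurs at a position in $(\min(k,k^*),\max(k,k^*)]$. The probability that the first one occurs at position $j$ is nonincreasing in $j$. Given $k^*$, the event therefore has probability at most $|k^*-k|/k$. Finally, $\mathbb E|k^*-k|\le\sqrt k$. □

### B.2 THE REPLACEMENT LEMMA

**Lemma 9.** *Let $h\ge16^{r+d}$ be an integer, $k=h^{768\cdot3^r}$, and $T\ge k$. Suppose that the pools have law $\rho^{1/k}$ for a product distribution $\rho$, and put $A=X_1\cup\dots\cup X_k$. Let $S\subseteq V$ be an independent set with a product distribution. There is a random $F'\in\mathcal G_{r,d}([n]\sqcup V)$, independent of $(A,S)$, such that*

$$d_{\rm TV}\big((A,S,F(\mathcal P,S)),\ (A,S,F'(A,S))\big)\le6/h.$$

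*Every term of $F'$ has at most one element of $[n]$, and meets $V$ in the same set as some term of $F$.*

*Proof.* We use the parameters

$$L=h^3,\quad m=h^8,\quad\delta=h^{-32},\quad\theta_{r-1}=\delta^8,\quad\theta_{t-1}=\theta_t^3\ \ (0\le t<r),\quad\Lambda=1/\theta_{-1}.$$

Thus $k=\Lambda^3$ and $\Lambda\ge h^{768}$. Let $S'$ be an independent copy of $S$.

**Step 1: make triggering rare.** Apply Lemma 7 to each coordinate of $F$, with the product set $(\mathcal P,S)$ and $\eta=1/(dh)$. This changes the output with probability at most $1/h$, and leaves at most $d^24^rh$ present terms in expectation. Next replace $\mathcal P$ by $\mathcal P_0$, which costs at most $1/h$ by Lemma 8.

Call $e\subseteq V$ an *$l$-link* of $\omega$ if $\{\omega\}\cup e$ is a remaining term of $F_l$. A *link* is an $l$-link for some $l$, and has size at most $r-1$. Let $w(\omega,S)\in\{0,1\}^d$ indicate the $l$ for which $S$ contains an $l$-link of $\omega$. The output is now the OR of the terms inside $V$, which we keep unchanged, and of

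$$Y=\bigvee_{j\le k}w(\omega_j,S).$$

Put $v(\omega,S)=\mathbf 1\{w(\omega,S)\ne0\}$ and $\alpha(S)=\mathbb E_\omega v(\omega,S)$. Since $T\ge k$, we have $k\Pr[\omega=z]\le1$, and hence $k\Pr[\omega=z]\le2\Pr[z\in\mathcal P]$. Also $\Pr[e\subseteq S\cup S']\le2^{r-1}\Pr[e\subseteq S]$ for every link. A union bound gives $k\,\mathbb E\alpha(S\cup S')\le8^rd^2h\le h^2$. The family

$$\mathcal S=\{S:\ k\,\mathbb E_{S'}\alpha(S\cup S')\le L\}$$

is closed under taking subsets, and $\Pr[S\notin\mathcal S]\le1/h$. By monotonicity, $k\,\mathbb E\alpha(S)\le L$, and $k\alpha(S)\le L$ for each $S\in\mathcal S$.

**Step 2: Poisson counts.** Let $\rho_i$ be the probability of unit $i$ under $\rho$, and put $\lambda_i=-\ln(1-\rho_i)$. Represent a pool $X$ as the support of a vector $x$ of independent $\mathrm{Poisson}(\lambda_i/k)$ counts. Then $A$ is the support of the total count vector $a$ of the $k$ pools. For $U\subseteq[n]$, write $x(U)$ and $\lambda(U)$ for the sums over $U$. Let $\omega+i$ be $\omega$ with one more copy of $i$.

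For a Boolean function $u$ of $\omega$, put $u_i=\mathbb Eu(\omega+i)$. Then

$$k\,\mathbb E[x_iu(\omega)]=\lambda_iu_i,\qquad\sum_i\lambda_i(u_i-\mathbb Eu)^2\le k\,\mathbb Eu,\qquad k\,\mathbb E(x(U)-1)_+\le\frac{\lambda(U)^2}k. \tag{5}$$

The first statement is the Poisson size-bias identity. The second is Bessel's inequality for the orthogonal functions $x_i-\lambda_i/k$. The third follows from $(j-1)_+\le j(j-1)$.

The function $v_i(S)=\mathbb E_\omega v(\omega+i,S)$ is increasing in $S$. By (5), for $z>0$,

$$\lambda(\{i:v_i(S)\ge z\})\le4k\alpha(S)/z^2\qquad\text{whenever }z\ge2\alpha(S). \tag{6}$$

**Step 3: responsible units.** For $e\subseteq V$ with $|e|<r$, put $\phi_i(e)=\mathbb Ev_i(e\cup S')$ and $\phi_0(e)=\mathbb E\alpha(e\cup S')$. Call $(i,e)$ *heavy* if $\phi_i(e)\ge\theta_{|e|}$. For any $E\subseteq V$, define

$$I(E)=\{i:(i,e)\text{ is heavy for some }e\subseteq E\}.$$

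A heavy pair $(i,e)$ is a *core* if $e\in\mathcal S$ and no $(i,e')$ with $e'\subsetneq e$ is heavy. If $S\in\mathcal S$ and $i\in I(S)$, then some core $(i,e)$ has $e\subseteq S$.

Let $f_i=v_i-\alpha$. Its Efron–Stein components $f_i^{=e}=\sum_{e'\subseteq e}(-1)^{|e\setminus e'|}\mathbb E[f_i\mid S\cap e']$ are orthogonal and sum to $f_i$ (O'Donnell, 2014, Chapter 8). On the event $e\subseteq S$,

$$f_i^{=e}(S)=\sum_{e'\subseteq e}(-1)^{|e\setminus e'|}\big(\phi_i(e')-\phi_0(e')\big).$$

Suppose that $(i,e)$ is a core and $|e|=t$. Then $0\le\phi_i(e')<\theta_{t-1}$ for $e'\subsetneq e$, and $0\le\phi_0(e')\le L/k\le\theta_{t-1}$ for $e'\subseteq e$. The displayed sum is therefore at least $\theta_t-2^t\theta_{t-1}\ge\theta_t/2$. Orthogonality and (5) give

$$\sum_{\text{cores }(i,e),\ |e|=t}\lambda_i\Pr[e\subseteq S]\ \le\ \frac4{\theta_t^2}\,\mathbb E\sum_i\lambda_if_i(S)^2\ \le\ \frac{4L}{\theta_t^2}. \tag{7}$$

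Writing $\mathbf 1_{\mathcal S}$ for the indicator of $S\in\mathcal S$, we obtain $\mathbb E[\mathbf 1_{\mathcal S}\lambda(I(S))]\le4rL/\theta_0^2$. Hence

$$\Pr[S\in\mathcal S,\ \lambda(I(S))>\Lambda]\le4rL\theta_0\le1/h. \tag{8}$$

**Step 4: a link usually identifies its responsible units.** Define

$$\Delta(S)=\sum_{i\in I(S)}\lambda_i\Pr_\omega[\omega+i\text{ has a link }e\subseteq S\text{ with }i\notin I(e)].$$

Let $S\in\mathcal S$ and $i\in I(S)$, and take a core $(i,e_0)$ with $e_0\subseteq S$. A link $e$ with $i\notin I(e)$ must omit some $z\in e_0$. The probability in the definition of $\Delta$ is thus at most $\sum_{z\in e_0}v_i(S\setminus\{z\})$. By monotonicity and the minimality of the core,

$$\mathbb E[v_i(S\setminus\{z\})\mid e_0\subseteq S]\le\phi_i(e_0\setminus\{z\})<\theta_{|e_0|-1}.$$

Summing over cores with (7) gives

$$\mathbb E[\mathbf 1_{\mathcal S}\Delta(S)]\le\sum_{t=1}^{r-1}\frac{4L\,t\,\theta_{t-1}}{\theta_t^2}\le4r^2L\theta_{r-1}\le\frac1{2h}. \tag{9}$$

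**Step 5: units with a large effect are usually responsible.** Put $U(S)=\{i:v_i(S)\ge\delta\}$ and $\Xi(S)=\sum_{i\in U(S)\setminus I(S)}\lambda_iv_i(S)$. We show that

$$\mathbb E[\mathbf 1_{\mathcal S}\Xi(S)]\le9L\delta. \tag{10}$$

For $S\in\mathcal S$, (5) and (6) give

$$\Xi(S)\le k\Pr_\omega[v(\omega,S)=1,\ X\text{ meets }U(S)\setminus I(S)]+\frac{16L^2}{k\delta^4}. \tag{11}$$

Fix $\omega$ and order its links. When $v(\omega,S)=1$, let $e(\omega,S)$ be the first link inside $S$. Fix a link $e$ and condition on $e\subseteq S$, so that $I(e)\subseteq I(S)$. The event that $S\in\mathcal S$ and $S$ contains no earlier link is decreasing. The event that $X$ meets $U(S)\setminus I(e)$ is increasing, and its conditional probability is

$$\kappa(\omega,e)=\Pr_{S'}[X\text{ meets }U(e\cup S')\setminus I(e)].$$

Under a product measure, an increasing and a decreasing event are nonpositively correlated (Harris, 1960). Summing over $e$, the expectation of $\mathbf 1_{\mathcal S}$ times the first term of (11) is at most

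$$k\,\mathbb E_{S,\omega}\big[\mathbf 1_{\mathcal S}\,v(\omega,S)\,\kappa(\omega,e(\omega,S))\big]. \tag{12}$$

Fix $S\in\mathcal S$, and put $\beta_i=\Pr_{S'}[\alpha(S\cup S')\le\delta/2,\ i\in U(S\cup S')]$. By (6) and the definition of $\mathcal S$,

$$\sum_i\lambda_i\beta_i\le\frac{4L}{\delta^2},\qquad\Pr_{S'}[\alpha(S\cup S')>\delta/2]\le\frac{2L}{k\delta}.$$

For a link $e\subseteq S$ we have $U(e\cup S')\subseteq U(S\cup S')$. If $i\notin I(e)$, Markov's inequality also gives $\Pr[i\in U(e\cup S')]\le\phi_i(e)/\delta\le\delta^7$. Therefore

$$\kappa(\omega,e)\le\frac{2L}{k\delta}+\sum_ix_i\min(\delta^7,\beta_i).$$

By (5), the contribution of this $S$ to (12) is at most $2L^2/(k\delta)+\sum_i\lambda_iv_i(S)\min(\delta^7,\beta_i)$. By (6), units with $v_i(S)\ge\delta^3$ contribute at most $\delta^7\cdot4L/\delta^6$ to the sum. The other units contribute at most $\delta^3\cdot4L/\delta^2$. Including the last term of (11), the total is at most $8L\delta+18L^2/(k\delta^4)\le9L\delta$. This proves (10).

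**Step 6: the other units have little combined effect.** Fix $S\in\mathcal S$ and a nonzero $y\in\{0,1\}^d$. Put

$$u(\omega)=\mathbf 1\{w(\omega,S)=y\},\qquad c_i=u_i-\mathbb Eu,\qquad\sigma_y(S)^2=\sum_{i\notin I(S)}\lambda_ic_i^2.$$

Since $u\le v(\cdot,S)$, we have $\mathbb Eu\le L/k$ and $|c_i|\le\max(v_i(S),\alpha(S))$. Thus units in $U(S)\setminus I(S)$ contribute at most $\Xi(S)$, and $|c_i|\le\delta$ outside $U(S)$.

Let $Z=\sum_{i\notin U(S)}c_i(x_i-\lambda_i/k)$. With sums over $i\notin U(S)$, the Poisson moment formula and (5) give

$$\mathbb EZ^4=\sum\frac{\lambda_ic_i^4}k+3\Big(\sum\frac{\lambda_ic_i^2}k\Big)^2\le\frac{\delta^2L}k+\frac{3L^2}{k^2}\le\frac{4\delta^2L}k.$$

By (5) and Hölder's inequality, $\sum\lambda_ic_i^2=k\,\mathbb E[uZ]\le k(L/k)^{3/4}(\mathbb EZ^4)^{1/4}\le L\sqrt{2\delta}$. Together with (10),

$$\mathbb E[\mathbf 1_{\mathcal S}\,\sigma_y(S)^2]\le2L\sqrt\delta=2h^{-13}. \tag{13}$$

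**Step 7: the new explanation.** Draw $k$ fresh *background* tagged pools. For each unit $i$, draw a number of *copies* from $\mathrm{Poisson}(\lambda_i)$ conditioned to be positive, and give each copy a fresh tagged pool. All these draws are independent of each other and of $(A,S)$. Besides the retained terms inside $V$, let $F'_l$ have the following terms:

- $e$, whenever $e$ is an $l$-link of a background pool that is disjoint from $I(e)$;
- $\{i\}\cup e$, whenever some copy of $i$ has pool $\omega$, the set $e$ is an $l$-link of $\omega+i$, and $i\in I(e)$.

These terms have size at most $r$ and the form stated in the lemma. Let $Y'$ be their output at $(A,S)$. In this experiment, let $a_i$ be the number of copies of $i$ if $i\in A$, and zero otherwise. As in the original experiment, the $a_i$ are independent $\mathrm{Poisson}(\lambda_i)$ variables with support $A$.

Define an auxiliary output $Y^*$ as the OR of the following contributions. Each background pool $\omega$ that is disjoint from $I(S)$ contributes $w(\omega,S)$. Each copy of a unit $i\in A\cap I(S)$, with pool $\omega$, contributes $w(\omega+i,S)$.

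Since $I(e)\subseteq I(S)$ for $e\subseteq S$, the outputs $Y'$ and $Y^*$ can differ in only two ways:

- for some copy of a unit $i\in A\cap I(S)$, the pool $\omega+i$ has a link $e\subseteq S$ with $i\notin I(e)$;
- some background pool contains a unit $i\in I(S)$ and has a link $e\subseteq S$ with $i\notin I(e)$.

Given $S$, the expected number of copies of the first kind is $\Delta(S)$. By (5), the expected number of pools of the second kind is at most $\Delta(S)$. Hence (9) gives

$$\Pr[S\in\mathcal S,\ Y'\ne Y^*]\le1/h. \tag{14}$$

**Step 8: comparison of $(a,Y)$ with $(a,Y^*)$.** Fix $S\in\mathcal S$ such that $I=I(S)$ has $\lambda(I)\le\Lambda$. Split each experiment into $m$ i.i.d. batches, and put $k'=k/m$. An original batch has $k'$ pools, whose total count vector $a'$ has independent $\mathrm{Poisson}(\lambda_i/m)$ entries. An auxiliary batch has $k'$ background pools and an independent vector $a'$ of copy counts with the same law. Counts add over batches, and outputs combine by OR. The total variation distance is therefore at most $m$ times the distance for one batch.

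In a batch, let $n_y$ be the number of contributions equal to $y$, and put $n_+=\sum_{y\ne0}n_y$. Stars denote the auxiliary batch. In either experiment,

$$\sum_{y\ne0}\big|\mathbf 1\{\text{batch output}=y\}-n_y\big|\le2n_+(n_+-1).$$

The count $n_+$ is a sum of independent Bernoulli and Poisson variables, so $\mathbb En_+(n_+-1)\le(\mathbb En_+)^2$. We have $\mathbb En_+\le L/m$, and (5) gives $\mathbb En_+^*=k'\,\mathbb E[v\max(1,x(I))]\le2L/m$. The distance for one batch is thus at most

$$\frac{10L^2}{m^2}+\sum_{y\ne0}\mathbb E\,\big|\mathbb E[n_y\mid a']-\mathbb E[n_y^*\mid a']\big|. \tag{15}$$

Use $u$ and $c_i$ from Step 6. We claim that

$$\mathbb E[n_y\mid a']=k'\,\mathbb Eu+\sum_ic_i\Big(a'_i-\frac{\lambda_i}m\Big)+\mathrm{Rem},\qquad\mathbb E\,\mathrm{Rem}^2\le L/k. \tag{16}$$

The left side is $k'\,\mathbb E[u(\omega_1)\mid a']$. Average $u$ over the tag and expand it in products of Charlier polynomials. For a Poisson variable of mean $\mu$, these form an orthogonal basis, defined by $e^{-z\mu}(1+z)^x=\sum_jC_j(x;\mu)z^j/j!$, with $\mathbb EC_j^2=j!\,\mu^j$.

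Given $a'$, the counts of $\omega_1$ are independent $\mathrm{Binomial}(a'_i,1/k')$ variables. The generating function gives $\mathbb E[C_j(x_i;\mu)\mid a']=k'^{-j}C_j(a'_i;k'\mu)$ for $\mu=\lambda_i/k$. Conditioning therefore preserves orthogonality and multiplies the norm of the part of total degree $j$ by $k'^{-j/2}$.

By (5), the degree-one part is $\sum_ic_i(x_i-\lambda_i/k)$, which gives the sum in (16). The parts of degree at least two give a remainder of norm at most $k'\cdot k'^{-1}\sqrt{\mathbb Eu}$. This proves (16).

For the auxiliary batch, (5) gives

$$\begin{aligned}\mathbb E[n_y^*\mid a']&=k'\,\mathbb E[u\mathbf 1\{x(I)=0\}]+\sum_{i\in I}a'_iu_i\\&=k'\,\mathbb Eu+k'\,\mathbb E[u\,(x(I)-1)_+]+\sum_{i\in I}(c_i+\mathbb Eu)\Big(a'_i-\frac{\lambda_i}m\Big).\end{aligned}$$

Subtracting this from (16), each summand in (15) is at most

$$\frac{\sigma_y(S)}{\sqrt m}+\sqrt{\frac Lk}+\frac{\Lambda^2}{km}+\frac{2L\Lambda}{km}.$$

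Multiply (15) by $m$, and integrate over the sets $S$ under consideration using (13). The result is at most

$$\frac{10}{h^2}+2^d\Big(\sqrt2\,h^{-5/2}+m\sqrt{L/k}+\frac3\Lambda\Big)\le\frac1h.$$

There are six errors, each at most $1/h$: the two changes in Step 1, the event $S\notin\mathcal S$, the events in (8) and (14), and Step 8. Their sum proves the lemma. □

## C COMPLETING THE UPPER BOUNDS

### C.1 PROOF OF THEOREM 4

Set

$$C=\lceil2dr^2/\varepsilon\rceil,\qquad h=\max\big(16^{r+d},\lceil28C/\varepsilon\rceil\big),\qquad k=h^{768\cdot3^r},\qquad K=Ck.$$

Take $M$ and $T$ from Lemma 6 with $\gamma=\varepsilon/4$. Then $T\ge k$ and $64K^2/\varepsilon^2\le M\le(2^d/\varepsilon)^{O(r^26^r)}$. Lemma 6 costs $\varepsilon/2$. It remains to convert each fixed $F\in\mathcal G_{r,d}(\Omega)$ at cost $\varepsilon/2$, since we can then average over $F$.

**Coloring.** Divide the $K$ positions into $C$ colors of $k$ positions each. Let $A_c\sim\nu^{1/C}$ be the union of the pools of color $c$. Give each color its own copy of $\Omega$. Let the terms of $F^0$ be all colorings of terms of $F$ by distinct colors.

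For each coordinate on which $F$ equals one, choose a present term and a position for each of its elements. Now permute the positions uniformly, which preserves their joint law. Two given positions receive the same color with probability at most $1/C$. Hence $F^0$ and $F$ disagree with probability at most $d\binom r2/C\le\varepsilon/4$.

**Replacement.** In each color, replace the set of $k$ pools by its Poisson version $\mathcal P_c$, leaving $A_c$ unchanged. By Lemma 8, this costs at most $Cd/\sqrt k\le C/h$ in total.

For $c=1,\dots,C$, apply Lemma 9 to each realization of $F^{c-1}$, with $\rho=\nu^{1/C}$ and

$$S=(A_1,\dots,A_{c-1},\mathcal P_{c+1},\dots,\mathcal P_C).$$

This $S$ has a product distribution and is independent of color $c$. The result $F^c$ again has at most one element of each color in each term.

Given $S$, the sets $A_{c+1},\dots,A_C$ are independent of color $c$ and of the random explanations. They can therefore be appended to both sides of Lemma 9 without increasing the distance. Each replacement thus changes the joint law of $(A_1,\dots,A_C)$ and the output by at most $6/h$. The total cost of this stage is at most $7C/h\le\varepsilon/4$.

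**Forgetting colors.** For each unit $i$, independently draw a set $\chi_i\subseteq[C]$ from the law of $\{c:i\in A_c\}$ conditioned to be nonempty. Put

$$g(A)=F^C\big(\{(i,c):i\in A,\ c\in\chi_i\}\big).$$

Then $g\in\mathcal G_{r,d}([n])$. For an independent $A\sim\nu$, the pair $(A,g(A))$ has exactly the law of $(\bigcup_cA_c,\ F^C(A_1,\dots,A_C))$. □

### C.2 PROOF OF COROLLARY 3

If $b=n$, there is one mask, and repeated queries to it suffice. Assume $b<n$.

First suppose $b\ge(2dr/\varepsilon)^2$. Let $A$ have product density $b/n$, and add or delete uniformly random units to obtain a mask $A'$ of size $b$. Given $|A|$, the two masks form a uniform nested pair. A given term in the larger mask fails to lie in the smaller with probability at most $r\,\big||A|-b\big|/b$. Every $g\in\mathcal G_{r,d}([n])$ therefore satisfies

$$\Pr[g(A)\ne g(A')]\le dr/\sqrt b\le\varepsilon/2.$$

The optimum for the loss $\mathbb E[\ell(A',y)\mid A]$ is thus within $\varepsilon/2$ of the desired one. A query at $A'$ gives an unbiased estimate of this loss. Apply Theorem 2 with accuracy $\varepsilon/2$.

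Now suppose $b<(2dr/\varepsilon)^2$. Replace $r$ by $\min(r,b)$, which does not change the optimum, and put $\gamma=\varepsilon/20$. If $n<b^2/\gamma$, fit an explanation directly on the units from $O(d(n+1)^r/\varepsilon^2)$ random masks.

Otherwise, take $K=b$ and let the pools be independent uniform singletons. Their union has a law $\nu'$ within $\gamma$ of the desired one. Assign loss zero to masks of size less than $b$, so that they need no query.

Apply Lemma 6, give each unit an independent uniform tag, and evaluate $F$ on the tagged units of the mask. This defines a random member of $\mathcal G_{r,d}([n])$. It reproduces the output in Lemma 6 whenever the $b$ singletons are distinct. The conclusion of Theorem 4 therefore holds for $\nu'$ with error $3\gamma\le\varepsilon/6$. The proof of Theorem 2 then estimates the optimum under $\nu'$ within $\varepsilon/2$, and that optimum is within $\gamma$ of the desired one. □

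## D PROOF OF PROPOSITION 5

For large $n$, masks of size $r$ and masks of size $r+1$ each have total probability at least $c_0=1/(3(r+1)!)$. Masks of equal size are equally likely.

**(a)** Put $s=\binom nr$. A Hamming ball of radius $s/4$ occupies at most an $e^{-s/8}$ fraction of $\{0,1\}^s$. A greedy choice therefore gives at least $e^{s/8}$ families of $r$-sets with pairwise symmetric differences at least $s/4$. The corresponding monotone responses disagree pairwise with probability at least $c_0/4$. A predictor has error below $c_0/8$ for at most one of them.

With its coins fixed, a $q$-query algorithm has at most $2^q$ outputs. Its success probability on a uniformly chosen member is at most $2^qe^{-s/8}$. Hence $q=\Omega(n^r)$.

**(b)** Consider two random responses. The first includes each $r$-set as a term independently with probability $1/2$, so $\mathrm{opt}_r=0$. The second labels all masks independently, with $\Pr[B(A)=0]=2^{-\binom{|A|}r}$.

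For the second response, a fixed explanation errs on each mask of size $r+1$ independently, with probability at least $2^{-r-1}$. By Hoeffding's inequality, it errs on less than a $2^{-r-2}$ fraction of them with probability $\exp(-\Omega(n^{r+1}))$. There are at most $2^{(n+1)^r}$ explanations. Thus $\mathrm{opt}_r\ge c_02^{-r-2}$ with probability $1-o(1)$.

If no two sampled masks share $r$ units, their labels have the same joint law under both responses. Among $q$ independent masks, some two share $r$ units with probability at most $q^2\binom nrn^{-2r}\le q^2n^{-r}$. Distinguishing the two cases with constant advantage therefore requires $q=\Omega(n^{r/2})$. □

## E DETAILED RELATIONSHIP TO PRIOR WORK

**Evidence from interventions.** The response model, the role of product masks, and the problem of the undetermined rank come from Anonymous (2026), which builds on hidden-hypergraph learning (Angluin & Chen, 2006). The certificates in that paper are exact within a class. Ours is an additive statistical statement about an arbitrary response. Its fragility bounds concern converting a rate of local recoveries into prediction error, which our estimator never does.

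**Tolerant testing.** Distance estimation was formalized by Parnas et al. (2006). Blum & Hu (2018) and Kong & Valiant (2018) showed for other classes that the best attainable error can be cheaper to estimate than to attain. The monotone DNF testers of Parnas et al. (2002) and Bshouty (2019) have budgets that grow with the number of terms, and they do not estimate distance. De et al. (2019) estimate distance to subclasses of juntas under the uniform distribution. Combined with DNF sparsification, this already gives a dimension-free bound for uniform masks. Random grouping of coordinates is a standard device in junta testing (Fischer et al., 2004).

**Structure under sparse product measures.** Friedgut (1999) conjectured that monotone functions of bounded normalized influence are close to narrow monotone DNFs at every density. For its recent resolution, see Liu & Meng (2026) and Filmus & Minzer (2026). That theorem assumes monotonicity and gives a width that grows with the accuracy, so it does not separate rank $r$ from rank $r+1$.

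Lemma 9 uses several established techniques. Counting influential small sets through Efron–Stein components follows Bourgain's appendix to Friedgut (1999). The damping of high degrees by a one-sided noise operator is central to AND testing (Filmus et al., 2020). Step 6 adapts the moment proof of the level-one inequality (O'Donnell, 2014). Lemma 7 uses the first-satisfied-term approach of Lovett et al. (2020). The new element is the assignment of terms to units or to background with no increase in rank.

**Sampling dense structures.** Transferring an optimum from a sample to a large structure underlies testing versus estimation (Fischer & Newman, 2007; Gishboliner et al., 2023) and nondeterministic testing (Lovász & Vesztergombi, 2013). Carenini & Seth (2026) obtain a polynomial loss in the dense graph model. Lemma 6 belongs to this line. Its proof combines the hierarchical representation of exchangeable arrays (Aldous, 1981) with the entropy-conditioning method of Raghavendra & Tan (2012). Applied directly to units, it gives a budget that grows with the mask size. Lemma 9 removes that dependence.
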